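# Recovering Entropy from Regular Language Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the entropy of a regular language can be read off from the distances between languages. Over a fixed alphabet with at least two letters, we show that every surjective isometry of the Cesàro Jaccard distance of Parker, Yancey and Yancey preserves entropy. The infinite regular languages fall into clusters according to their order of growth, and two clusters are isometric exactly when their entropies agree. We also determine, in terms of word counts, when an isometry carries one given infinite language to another.

Finite configurations see much less. We characterize the finite subspaces of each cluster of positive entropy, and find that they depend only on a number field attached to the cluster.

The other three limit distances of the same authors all have isometries that change entropy, although two of them are defined in terms of it.

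## 1 Introduction

Our subject is what a distance between regular languages knows about the individual languages. Parker, Yancey and Yancey [12] extended the Jaccard distance to infinite regular languages by counting words up to a given length and taking a Cesàro average. They showed that the resulting distance $J_C$ equals $1$ whenever the two languages have different entropies. We ask a converse question. Given the metric space with the names of its points erased, can one tell the entropy of a point? In other words, must every isometry preserve entropy?

There is reason to expect a negative answer, since $J_C$ is built from ratios in which exponential growth cancels. Consider $(aa|ab)^*$ and $(aa|ab|ba)^*$, of entropies $\frac12$ and $\frac12\log 3$. Each lies in a *cluster*, consisting of all regular languages with the same order of growth. Both clusters are at distance $1$ from everything outside them, and we will see that each contains an isometric copy of the other. No finite configuration occurs in one and not in the other.

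The answer is nevertheless positive. For a fixed alphabet with at least two letters we prove the following.

1. Every isometry of $J_C$ preserves entropy, and entropy is a complete isometry invariant of clusters of infinite languages (Corollary 12).
2. For an infinite language of less than maximal entropy, $J_C$ determines the asymptotic number of words of length at most $n$, up to a shift of $n$ and a factor $cn^e$. It determines nothing more. At maximal entropy the factor is fixed by the shift (Corollary 13).
3. The finite subspaces of a cluster of positive entropy are described by a number field and a polyhedral condition (Theorem 19).
4. The entropy distance, the entropy sum distance, and the Cesàro distance based on words of exact length do not determine entropy (Theorem 21).

In [12], counting words up to a length, rather than of a length, is presented as a preference. Items 1 and 4 show that it changes what the distance remembers.

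Two ideas drive the proofs. The first is that a regular language has regular sublanguages of every asymptotic size that arithmetic permits. This lets us build isometries. The second is that an average of Jaccard ratios is a logarithmic derivative of a product of linear forms. Unique factorization then undoes the Cesàro average.

Section 2 reviews earlier work and fixes notation. Section 3 introduces clusters and constructs sublanguages. Section 4 describes the isometries, and Section 5 treats embeddings and finite subspaces. Section 6 deals with the other distances, and Section 7 lists some open questions.

## 2 Background

### 2.1 Related Work

The closest work is [12]. It proves that $J_C$ exists (Theorem 8) and that it is $0$ or $1$ unless several entropies coincide (Theorem 19). Our question concerns the case in which they do coincide. Fisman and Meirom [7] contrast $J_C$ with distances that take the similarity of individual words into account. Yankovskiy [15] studies isometry groups for edit distances, where the points are the words of one language. We know of no earlier study of the isometries of $J_C$.

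The asymptotics of counting sequences are classical [8, 13], and densities of regular languages are studied in [3, 4, 9]. Section 3.1 puts these asymptotics, together with the summation in [12, Theorem 10], into a convenient form. Béal and Perrin [2] characterize the exact counting sequences of regular subsets of $\Sigma^*$. Our Lemma 8 is an asymptotic counterpart inside an arbitrary infinite regular language. Its rational case follows at once from a theorem of Lecomte and Rigo [10].

Selivanov and Konovalov [14] classify the Boolean algebra of regular languages, without a metric. The passage from a subset property to a back-and-forth isomorphism follows Akin's theory of good measures [1]. Writing a Jaccard distance as an average over random orderings is Broder's MinHash [5]. Averages of partitions in general are the locality sensitive hashing schemes of Charikar [6].

### 2.2 Definitions and Notation

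Fix an alphabet $\Sigma\supseteq\{a,b\}$ of size $s$. All languages are regular subsets of $\Sigma^*$. We write $W_n(L)$ and $W_{\le n}(L)$ for the words of $L$ of length exactly $n$ and at most $n$. The entropy is $h(L)=\lim\frac1n\log_2|W_{\le n}(L)|$, with $h(\emptyset)=0$. Table 1 lists the four pseudo-metrics of [12] that involve a limit, with the convention $0/0=0$.

| Distance | Value at $(A,B)$ | Determines entropy |
|---|---|---|
| $J_C$ | $\lim_n\frac1n\sum_{i=1}^n \lvert W_{\le i}(A\triangle B)\rvert/\lvert W_{\le i}(A\cup B)\rvert$ | yes |
| $J_C'$ | $\lim_n\frac1n\sum_{i=1}^n \lvert W_{i}(A\triangle B)\rvert/\lvert W_{i}(A\cup B)\rvert$ | no |
| $H$ | $h(A\triangle B)/h(A\cup B)$ | no |
| $H_S$ | $h(A\setminus B)+h(B\setminus A)$ | no |

**Table 1.** The distances, and the answer obtained here for each.

Languages at distance $0$ are identified. An *embedding* is a distance-preserving map, and an *isometry* is a surjective embedding. The mean of a periodic sequence $f$ is written $\mathbb E[f]$. We use three known facts.

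**Fact 1** ([13]; [8, Theorem V.3]). *For each $L$ there is a $q\ge1$ with the following property. On each residue class $k$ modulo $q$, either $|W_n(L)|$ is eventually zero, or $|W_n(L)|\sim c_kn^{d_k}\lambda_k^n$ with $c_k>0$, an integer $d_k\ge0$, and an algebraic $\lambda_k\ge1$.*

**Fact 2** ([10, Theorem 4]). *List an infinite regular language by length, breaking ties alphabetically. The words whose positions lie in a given arithmetic progression form a regular language.*

**Fact 3** (Perron–Frobenius theory; [11, Chapter 4], [12, Section 4]). *If $L$ is infinite, then $2^{h(L)}$ is the largest spectral radius of an irreducible component of a trim DFA for $L$. Suppose a component has spectral radius $\lambda>0$, and $q$ is a multiple of its period. Then $\lambda^q$ exceeds the moduli of its other Galois conjugates, and each state of the component has $\Theta(\lambda^{qN})$ closed walks of length $qN$ as $N\to\infty$.*

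## 3 Clusters

### 3.1 Profiles

For an algebraic number $\lambda\ge1$ put $K_\lambda=\bigcap_{q\ge1}\mathbb Q(\lambda^q)$. These fields have finite degree and decrease when $q$ is replaced by a multiple. Hence $K_\lambda=\mathbb Q(\lambda^q)$ for all sufficiently divisible $q$.

**Definition 4** (Profile). A *profile of rate $\lambda$* is a nondecreasing sequence $\alpha:\mathbb Z\to K_\lambda\cap[0,\infty)$ such that $\alpha(n)/\lambda^n$ is periodic. A period of that sequence is called a *period* of $\alpha$. The profiles of rate $\lambda$ form an additive monoid $P_\lambda$. We write $\beta\preceq\alpha$ if $\alpha-\beta\in P_\lambda$. A profile is a *unit* if every profile is $\preceq$ some integer multiple of it.

A nonzero profile is positive everywhere. The profiles of rate $1$ are the nonnegative rational constants.

Suppose $\lambda>1$. Write $\dot\alpha(n)=\alpha(n)-\alpha(n-1)$, and say that $\alpha$ *jumps* at $n$ if $\dot\alpha(n)>0$. By summing geometric series, $\alpha\mapsto\dot\alpha$ is a bijection from $P_\lambda$ to the nonnegative $K_\lambda$-valued sequences $f$ with $f(n)/\lambda^n$ periodic. The units are the profiles that jump everywhere. When $\lambda^q\in K_\lambda$, define the *step profiles*
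$$u_k(n)=\lambda^{q\lfloor (n-k)/q\rfloor},\qquad 1\le k\le q.$$
The profile $u_k$ jumps exactly at $n\equiv k \pmod q$. So the $u_k$ are linearly independent over $\mathbb R$, and every profile of period $q$ is a combination of them with nonnegative coefficients in $K_\lambda$.

**Lemma 5.** *For each nonempty $L$ there are unique $\lambda\ge1$, $d\in\mathbb Z_{\ge0}$ and $0\ne\alpha_L\in P_\lambda$ with $|W_{\le n}(L)|\sim n^d\alpha_L(n)$. If $\lambda>1$, then also $|W_n(L)|=n^d(\dot\alpha_L(n)+o(\lambda^n))$.*

*Proof.* Uniqueness is clear, and a finite language has $\lambda=1$, $d=0$. Let $L$ be infinite, and let $(\lambda,e)$ be the lexicographically largest pair $(\lambda_k,d_k)$ in Fact 1. Then $|W_n(L)|=n^e(f(n)+o(\lambda^n))$, where $f(n)/\lambda^n$ is periodic, nonnegative and not identically zero.

Take $q$ sufficiently divisible and $0\le k<q$. The series $g(z)=\sum_m|W_{qm+k}(L)|z^m$ lies in $\mathbb Q(z)$, and
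$$\lim_{z\uparrow\lambda^{-q}}(1-\lambda^qz)^{e+1}g(z)=e!\,q^ef(k).$$
Thus $f$ takes values in $\mathbb Q(\lambda^q)=K_\lambda$. Now sum over lengths. If $\lambda=1$, we get $d=e+1$ and $\alpha_L=\mathbb E[f]/d$. If $\lambda>1$, dominated convergence gives $d=e$ and $\alpha_L(n)=\sum_{i\le n}f(i)$. ∎

We call $(\lambda,d)$ the *type* of $L$, and order types lexicographically. Note that $h(L)=\log\lambda$.

**Definition 6** (Cluster). A *cluster* is the set of all languages having the type of some given infinite language, with the distance $J_C$. The cluster of $\Sigma^*$ is *full*. All other clusters have $\lambda<s$ and are *thin*.

When working with the set $X$ of languages of type $(\lambda,d)$, we give the profile $0$ to $\emptyset$ and to all languages of smaller type. Then $|W_{\le n}(L)|=n^d(\alpha_L(n)+o(\lambda^n))$ for all these languages, so profiles add over disjoint unions.

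**Proposition 7.** *Languages of different types are at distance $1$. For $A,B$ of the same type,*
$$J_C(A,B)=\mathbb E\left[\alpha_{A\triangle B}/\alpha_{A\cup B}\right].\tag{1}$$
*Join two points when their distance is less than $1$. The connected components of this graph are $\{\emptyset\}$, the set of nonempty finite languages, and the clusters.*

*Proof.* The first two claims follow from Lemma 5. If $A$ and $B$ have the same type, then by (1) both are at distance less than $1$ from $A\cup B$. ∎

By (1), two languages of $X$ are identified exactly when their symmetric difference has profile $0$. Let $X^0$ be $X$ together with one element $0$ representing the languages of profile $0$. Unions, intersections and differences are well defined on $X^0$. Inclusion and disjointness of its elements are understood in this quotient.

### 3.2 Sublanguages

If $A\subseteq L$, then $\alpha_A\preceq\alpha_L$. The next lemma says that there is no other restriction.

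**Lemma 8.** *Let $L$ belong to a cluster of rate $\lambda$. Every $\beta\in P_\lambda$ with $\beta\preceq\alpha_L$ is the profile of a regular subset of $L$.*

*Proof.* Call a regular subset of profile $r\alpha_L$ a *fraction $r$* of $L$.

**Step 1: rational fractions.** Keep $i$ out of every $j$ consecutive words of $L$. By Fact 2 this is a fraction $i/j$. This settles the case $\lambda=1$, so assume $\lambda>1$.

**Step 2: fractions $r\in K_\lambda\cap(0,1)$.** Take a trim DFA for $L$. Call a state *dominant* if its component has spectral radius $\lambda$. For a dominant state $p$, let $U_p$ be the set of words whose run ends at $p$ and meets no dominant state earlier. Let $V_p$ be the set of words accepted from $p$. Each word of $L'=\bigcup_pU_pV_p$ has a unique such factorization. By Fact 3 the language $L\setminus L'$ has smaller entropy, so $\alpha_{L'}=\alpha_L$.

Choose a period $q$ of $\alpha_L$ such that $\theta=\lambda^q$ generates $K_\lambda$ and each dominant $p$ has a closed walk of length $q$. Let $z_p$ be the label of that walk, and let $\nu=[K_\lambda:\mathbb Q]$. By Fact 3 there is a $\kappa>0$ such that, for all large $N$, each dominant $p$ has at least $\nu m$ closed walks of length $qN$, where $m=\lceil\kappa\theta^N\rceil$. Their labels are distinct. Choose disjoint sets $Z_{p,0},\dots,Z_{p,\nu-1}$ of $m$ labels each, and put
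$$E_j=\bigcup_pU_p\,Z_{p,j}\,z_p^{\,j}\,V_p,\qquad 0\le j<\nu.$$
These are regular subsets of $L$. They are disjoint, since the $qN$ letters following the first visit to a dominant state determine $j$. Also $|W_{\le n}(E_j)|=m|W_{\le n-q(N+j)}(L')|$, so
$$\alpha_{E_j}=m\theta^{-N-j}\alpha_L.$$

There is a constant $C$ such that the coordinates of any $y\in K_\lambda$ in the basis $1,\theta^{-1},\dots,\theta^{1-\nu}$ are bounded by $C$ times the largest modulus of a conjugate of $y$. Choose a rational $t\in(0,1)$ with $t\neq r$ and $C|r-t|/\kappa\le\min(t,1-t)$. The other conjugates of $\theta$ have modulus less than $\theta$. Hence, for large $N$, all conjugates of $\theta^N(r-t)$ have modulus at most $\theta^N|r-t|$. For such an $N$,
$$\theta^N(r-t)=\sum_ja_j\theta^{-j}\quad\text{with } a_j\in\mathbb Q,\quad |a_j|/m\le\min(t,1-t).$$
Using Step 1, take a fraction $t+a_j/m$ of each $E_j$ and a fraction $t$ of the rest of $L$. The union has profile $(t+\sum_ja_j\theta^{-N-j})\alpha_L=r\alpha_L$.

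**Step 3: general $\beta$.** Let $q$ be a common period of $\beta$ and $\alpha_L$. Let $L_k$ be the set of words of $L$ whose length is congruent to $k$ modulo $q$. By Lemma 5, $\dot\alpha_{L_k}$ equals $\dot\alpha_L$ on that class and vanishes elsewhere. For each $k$ with $\dot\alpha_L(k)>0$, take a fraction $\dot\beta(k)/\dot\alpha_L(k)$ of $L_k$. The union has profile $\beta$. ∎

**Lemma 9.** *Every cluster $X$ contains a language whose profile is a unit. If $X$ is thin of rate $\lambda$, then for all $L\in X^0$ and $\beta\in P_\lambda$ some language disjoint from $L$ has profile $\beta$.*

*Proof.* For $A\in X$ the profile of $\Sigma^iA$ is $n\mapsto s^i\alpha_A(n-i)$. So if $q$ is a period of $\alpha_A$, the profile of $U=\bigcup_{0\le i<q}\Sigma^iA$ is a unit. If $N$ is a period of $\alpha_U$, then $\Sigma^NU$ has profile $(s/\lambda)^N\alpha_U$. When $\lambda<s$ and $N$ is large, this is $\succeq\alpha_L+\beta$. Apply Lemma 8 to $\Sigma^NU\setminus L$. ∎

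We can now lift maps between profiles to maps between languages.

**Lemma 10.** *Let $X,Y$ be clusters of rates $\lambda,\mu$, and let $T:P_\lambda\to P_\mu$ be additive and injective.*

1. *If $Y$ is thin, there is a map $\Phi:X^0\to Y^0$ that preserves unions and differences and satisfies $\alpha_{\Phi L}=T\alpha_L$ for all $L$.*
2. *Suppose $T$ is bijective, and either both clusters are thin, or both are full and $T\alpha_{\Sigma^*}=\alpha_{\Sigma^*}$. Then there is a bijective such $\Phi$. Given $A\in X$ and $B\in Y$ with $\alpha_B=T\alpha_A$, we may require $\Phi A=B$.*

*Proof.* We maintain a finite list of pairs $(A_i,B_i)$, with the $A_i\in X^0$ disjoint, the $B_i\in Y^0$ disjoint, and $\alpha_{B_i}=T\alpha_{A_i}$. Start with the empty list or with $(A,B)$. In the full case add the pair of complements, so that both sides partition $\Sigma^*$.

To process $L\in X$, split each $A_i$ into $A_i\cap L$ and $A_i\setminus L$. Additivity gives $T\alpha_{A_i\cap L}\preceq\alpha_{B_i}$, so Lemma 8 supplies a matching split of $B_i$. If $L\setminus\bigcup A_i$ is nonzero, we are not in the full case. Lemma 9 then supplies a partner for it that is disjoint from $\bigcup B_i$. Now $L$ is a union of some $A_i$, and we let $\Phi L$ be the union of their partners. Later refinements do not change this value.

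Processing the countably many elements of $X$ proves (1). For (2), alternate with the elements of $Y$, using $T^{-1}$. ∎

## 4 Isometries

### 4.1 Isometries and Entropy

The main theorem says that, on any finite set of languages, an isometry can only shift and rescale profiles. Maps between clusters are extended by $0\mapsto0$.

**Theorem 11.** *A bijection $\Phi:X\to Y$ between clusters is an isometry if and only if both of the following hold.*

1. *$\Phi$ preserves unions and differences.*
2. *For every finite $\mathcal F\subseteq X$ there are $c>0$ and $t\in\mathbb Z$ such that $\alpha_{\Phi A}(n)=c\,\alpha_A(n+t)$ for all $A\in\mathcal F$ and $n\in\mathbb Z$.*

**Corollary 12.** *Every isometry of the space of regular languages under $J_C$ preserves entropy. Two clusters are isometric if and only if they have the same entropy.*

**Corollary 13.** *Let $A$ and $B$ be infinite regular languages. If $h(A)<\log s$, then some isometry of the whole space takes $A$ to $B$ if and only if*
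$$|W_{\le n}(B)|\sim c\,n^e\,|W_{\le n+t}(A)|$$
*for some $c>0$ and $e,t\in\mathbb Z$. If $h(A)=\log s$, the same holds with the restrictions $e=0$ and $c=s^{-t}$.*

For instance, the clusters of $a^*$ and $a^*b^*$ are isometric, so $J_C$ does not see the polynomial degree. On the other hand, $(a|b)^*$ and $((a|b)^2)^*$ lie in one cluster, yet no isometry takes the first to the second.

The proof recovers inclusion from the metric, then equality of profiles, and finally the order in which lengths follow one another.

### 4.2 Recovering Inclusion

A *cover* is a family $\mathcal S$ of nonempty subsets of $\{1,\dots,m\}$ whose union is the whole set. For weights $x=(x_S)_{S\in\mathcal S}$ define the Jaccard matrix
$$D_x(i,j)=\frac{\sum\{x_S: S\text{ contains one of }i,j\text{ but not the other}\}}{\sum\{x_S: S\text{ contains }i\text{ or }j\}}.$$
For an ordering $\pi$ of $\mathcal S$, let $\pi(i)$ be the first member containing $i$. Let $\delta_\pi(i,j)$ be $0$ if $\pi(i)=\pi(j)$ and $1$ otherwise.

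Languages $L_1,\dots,L_m$ of one type define a cover. It consists of the nonempty $S$ for which the cell $L_S=\bigcap_{i\in S}L_i\setminus\bigcup_{i\notin S}L_i$ has nonzero profile.

**Lemma 14.** *The matrix $(J_C(L_i,L_j))$ is a convex combination of the matrices $\delta_\pi$ of this cover, with every coefficient positive.*

*Proof.* By (1), the matrix is the average over a period of the $D_x$ with $x_S=\alpha_{L_S}(n)>0$. For each such $x$ use the MinHash argument [5]. Draw the members of $\mathcal S$ without replacement, with probabilities proportional to $x$. Every ordering has positive probability. We have $\pi(i)=\pi(j)$ exactly when the first member containing $i$ or $j$ contains both. So the expectation of $\delta_\pi$ is $D_x$. ∎

**Lemma 15.** *For languages of one type, $J_C(L_1,L_2)+J_C(L_2,L_3)=J_C(L_1,L_3)$ if and only if $L_2$ is $L_1$, $L_3$ or $L_1\cup L_3$. Consequently, an isometry between the sets of languages of two types preserves inclusion, unions and differences.*

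*Proof.* Each $\delta_\pi$ satisfies the triangle inequality. So by Lemma 14, equality holds if and only if $\pi(2)\in\{\pi(1),\pi(3)\}$ for every $\pi$. This is true in the three listed cases.

Conversely, assume it is true. Then $\{2\}\notin\mathcal S$, since that member could be placed first. If $L_2\ne L_1\cup L_3$, some $S\in\mathcal S$ therefore omits $2$, and by symmetry we may assume $1\in S$. Every ordering that begins with $S$ has $\pi(2)\ne\pi(1)$, and hence $\pi(2)=\pi(3)$. So $3\notin S$. Moreover, no member contains exactly one of $2$ and $3$, since it could be placed second. Thus $L_2=L_3$.

It follows that $A\subsetneq B$ if and only if $B\neq A$ and there is a $C\ne B$ of the same type with $J_C(A,B)+J_C(B,C)=J_C(A,C)$. For the forward direction take $C=B\setminus A$. So an isometry is an order isomorphism, and the order determines unions and differences. ∎

### 4.3 Proof of Theorem 11

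The two conditions are sufficient, by (1). For necessity, let $\Phi:X\to Y$ be an isometry between clusters of rates $\lambda$ and $\mu$. Lemma 15 gives the first condition. We will use that $J_C(A,U)=1-\mathbb E[\alpha_A/\alpha_U]$ when $A\subseteq U$.

**Lemma 16.** *If $\alpha_A=\alpha_B$, then $\alpha_{\Phi A}=\alpha_{\Phi B}$.*

*Proof.* Every $U\supseteq A\cup B$ in $X$ is equidistant from $A$ and $B$. Put $\gamma=\alpha_{\Phi A}-\alpha_{\Phi B}$. Since $\Phi$ is onto,
$$\mathbb E[\gamma/\alpha_V]=0\quad\text{for every }V\in Y\text{ containing }\Phi A\cup\Phi B.\tag{2}$$
If $\mu=1$, this says $\gamma=0$. Assume $\mu>1$.

**Case 1:** some language disjoint from $\Phi A\cup\Phi B$ has a unit profile. Take $q$ sufficiently divisible, and let $u_1,\dots,u_q$ be the step profiles of rate $\mu$. By Lemma 8, $V$ can be given the profile $\alpha_{\Phi A\cup\Phi B}+\sum x_ku_k$ for any small positive rationals $x_k$. The resulting vectors $y=(\alpha_V(1),\dots,\alpha_V(q))$ are dense in a nonempty open subset of $\mathbb R^q$. By (2), $\sum_{n=1}^q\gamma(n)/y_n$ vanishes on that set. Hence $\gamma=0$.

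**Case 2:** there is no such language. By Lemma 9, $Y$ is full. Then $X$ has a largest element, so it is full too. Split each of $\Phi A$ and $\Phi B$ into three parts of equal profile. Pull these back to partitions $A=A_1\cup A_2\cup A_3$ and $B=B_1\cup B_2\cup B_3$.

Define profiles $\beta_{ij}$ by $\dot\beta_{ij}=\dot\alpha_{A_i}\dot\alpha_{B_j}/\dot\alpha_A$. Their row sums are the $\alpha_{A_i}$ and their column sums are the $\alpha_{B_j}$. By Lemma 8 there are partitions $A_i=\bigcup_jA_{ij}$ and $B_j=\bigcup_iB_{ij}$ in which $A_{ij}$ and $B_{ij}$ both have profile $\beta_{ij}$.

The profiles of $\Phi A_{ij}$ and $\Phi B_{ij}$ are each $\preceq\frac13\alpha_{\Sigma^*}$, so the complement of their union has a unit profile. By Case 1 the two profiles are equal. Sum over $i$ and $j$. ∎

Applying Lemma 16 to $\Phi$ and $\Phi^{-1}$, we get a bijection $T:\alpha_A\mapsto\alpha_{\Phi A}$ between the profiles occurring in $X^0$ and those occurring in $Y^0$. By Lemma 8, $T(\alpha+\beta)=T\alpha+T\beta$ whenever $\alpha+\beta$ occurs. By Lemmas 8 and 9, for every profile $\alpha$ the profile $\alpha/N$ occurs once $N$ is large. Thus $T\alpha=N\,T(\alpha/N)$ extends $T$ to an additive bijection $P_\lambda\to P_\mu$. It commutes with positive rational scalars, is an isomorphism for $\preceq$, and satisfies
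$$\mathbb E[T\beta/T\alpha]=\mathbb E[\beta/\alpha]\quad\text{whenever }\beta\preceq\alpha\ne0.\tag{3}$$

The order $\preceq$ is total exactly when the rate is $1$. So if either rate is $1$, both are, and $T$ is multiplication by a constant. Assume from now on that $\lambda,\mu>1$.

Let $q\ge2$ be a period of all profiles in $\mathcal F$, with $\theta=\lambda^q\in K_\lambda$. Let $u_1,\dots,u_q$ be the step profiles of rate $\lambda$, and put $v_k=Tu_k$. Write $\mathbf u(n)=(u_k(n))_k$ and $\mathbf v(n)=(v_k(n))_k$.

**Step 1: exactly one $v_k$ jumps at each $n$.** The profile $\sum u_k$ is a unit, so $\sum v_k$ is a unit and at least one $v_k$ jumps. If $v_k$ and $v_l$ both jumped at $n$, with $k\ne l$, the profile with increments $\min(\dot v_k,\dot v_l)$ would be a nonzero common lower bound. But $u_k$ and $u_l$ have none.

**Step 2: each $\mathbf v(n)$ is a positive multiple of some $\mathbf u(\tau)$.** Let $M$ be a common period of all the $u_k$ and $v_k$. For rational $x_1,\dots,x_q>1$, equation (3) with $\beta=u_k$ and $\alpha=\sum x_iu_i$ reads
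$$\sum_{n=1}^M\frac{v_k(n)}{x\cdot\mathbf v(n)}=\sum_{n=1}^M\frac{u_k(n)}{x\cdot\mathbf u(n)}.$$
By continuity, the logarithms of the polynomials $\prod_{n=1}^Mx\cdot\mathbf v(n)$ and $\prod_{n=1}^Mx\cdot\mathbf u(n)$ have the same gradient on $(1,\infty)^q$. So the polynomials are proportional. Unique factorization in $\mathbb R[x_1,\dots,x_q]$ gives the claim for $1\le n\le M$, and periodicity gives it for all $n$.

**Step 3: consecutive lengths stay consecutive.** Suppose $\mathbf v(n)=c\,\mathbf u(\tau)$. Since $\mathbf u(i+q)=\theta\mathbf u(i)$ for all $i$, Step 2 lets us write $\mathbf v(n+1)=c'\mathbf u(\tau+j)$ with $0\le j<q$. Among the ratios $v_k(n+1)/v_k(n)$, exactly $j$ then equal $\theta c'/c$, and the other $q-j\ge1$ equal $c'/c$. By Step 1, one of these ratios exceeds $1$ and the other $q-1\ge1$ equal $1$. Comparing the smallest ratios gives $c'=c$, and then $j=1$.

Induction now gives $c$ and $t$ with $\mathbf v(n)=c\,\mathbf u(n+t)$ for all $n\ge0$. Comparing growth shows $\mu=\lambda$, and periodicity extends the identity to all $n$. For nonnegative $x\in K_\lambda$, squeezing $x$ between rationals shows $T(xu_k)=xv_k$. Hence $(T\alpha)(n)=c\,\alpha(n+t)$ for every profile $\alpha$ of period $q$. This proves Theorem 11. ∎

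**Proof of Corollary 12.** An isometry of the whole space permutes the components in Proposition 7. The component $\{\emptyset\}$ is the only one with a single point. The nonempty finite languages have minimal elements under inclusion, whereas clusters have none, by Lemma 8. So by Lemma 15 the isometry permutes the clusters, and by Theorem 11 it preserves their rates.

Conversely, two distinct clusters of the same rate are both thin. Apply Lemma 10(2) with $T$ the identity, and use (1). ∎

**Proof of Corollary 13.** By Lemma 5, the displayed relation says that $\alpha_B(n)=c\,\alpha_A(n+t)$ and that the degrees $d$ of the two types differ by $e$. It is therefore necessary, by Theorem 11. In the full cluster an isometry fixes the largest element $\Sigma^*$, whose profile is $s^{n+1}/(s-1)$. Taking $\mathcal F=\{A,\Sigma^*\}$ forces $c=s^{-t}$.

Conversely, suppose the relation holds. Then $A$ and $B$ have the same rate $\lambda$, and $c\in K_\lambda$. So $(T\alpha)(n)=c\,\alpha(n+t)$ is an additive bijection of $P_\lambda$, and in the full case it fixes $\alpha_{\Sigma^*}$. Lemma 10(2) gives an isometry $\Phi$ from the cluster of $A$ to that of $B$ with $\Phi A=B$. If the clusters differ, use $\Phi^{-1}$ on the second. Extend by the identity elsewhere. ∎

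## 5 Subspaces

### 5.1 Embeddings

Surjectivity was used in Lemma 16, and it cannot be dropped. Embeddings into thin clusters of positive entropy see only the field.

**Theorem 17.** *Let $X$ be a cluster of rate $\lambda$. The set of distances in $X$ is $K_\lambda\cap[0,1]$. If $Y$ is a thin cluster of rate $\mu>1$, then $X$ embeds in $Y$ if and only if $K_\lambda\subseteq K_\mu$.*

*Proof.* Distances lie in $K_\lambda$ by (1). A fraction $r>0$ of $L$ is at distance $1-r$ from $L$, and two complementary halves of $L$ are at distance $1$. With Lemma 8 this proves the first claim, and hence the necessity of $K_\lambda\subseteq K_\mu$.

For sufficiency choose $m\ge1$ with $\mu^m\ge\lambda$. Then choose $p$ with $\lambda^p\in K_\lambda$ and $\mu^{mp}\in K_\mu$. Put $\rho=\mu^{mp}/\lambda^p\ge1$ and
$$(T\alpha)(n)=\rho^{\lfloor n/(mp)\rfloor}\,\alpha(\lfloor n/m\rfloor).$$
This sequence is nondecreasing and $K_\mu$-valued. If $jp$ is a period of $\alpha$, then $(T\alpha)(n+jmp)=\mu^{jmp}(T\alpha)(n)$. So $T$ is an additive injection $P_\lambda\to P_\mu$. The sequence $T\beta/T\alpha$ is $\beta/\alpha$ with each term repeated $m$ times, so it has the same mean. By (1), the map supplied by Lemma 10(1) is an embedding. ∎

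**Example 18.** The clusters of $(aa|ab)^*$ and $(aa|ab|ba)^*$ are thin, with rates $\sqrt2$ and $\sqrt3$. Both have the field $\mathbb Q$. Each embeds in the other, but they are not isometric.

### 5.2 Finite Subspaces

For a cover $\mathcal S$, let $\Pi_{\mathcal S}$ be the convex hull of its matrices $\delta_\pi$.

**Theorem 19.** *Let $X$ be a cluster of rate $\lambda>1$. An $m\times m$ matrix $D$ is the distance matrix of $m$ languages in $X$ if and only if its entries lie in $K_\lambda$ and it lies in the relative interior of $\Pi_{\mathcal S}$ for some cover $\mathcal S$.*

*Proof.* Necessity follows from (1) and Lemma 14. For sufficiency write $K=K_\lambda$, and let $\mathcal D$ be the set of matrices $D_x$ with all $x_S$ positive and in $K$. By the proof of Lemma 14, $\mathcal D\subseteq\Pi_{\mathcal S}$. Each $\delta_\pi$ is a limit of points of $\mathcal D$: give the $i$th member of the ordering the weight $\varepsilon^i$ and let $\varepsilon\to0$.

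**Step 1: $D$ is a convex combination of points of $\mathcal D$ with rational coefficients.** Let $\sigma_0$ be the inclusion $K\subset\mathbb R$. Let $\sigma_1,\dots,\sigma_g$ be the other real embeddings of $K$, together with one from each pair of complex embeddings. Let $F_i$ be $\mathbb R$ or $\mathbb C$ accordingly. Then $K$ is dense in $K\otimes\mathbb R=\prod F_i$.

Matrices over $K$ are the rational points of the real vector space of matrices over $K\otimes\mathbb R$. A rational point in the convex hull of rational points is a rational convex combination of them. So it suffices to show that $D$ lies in the convex hull of $\mathcal D$ in this space.

Suppose it does not. By separation there are $F_i$-linear functionals $\varphi_i$ such that
$$\sum_i\operatorname{Re}\varphi_i(D_{\sigma_ix})\le\sum_i\operatorname{Re}\varphi_i(\sigma_iD)\tag{4}$$
for all positive $x\in K^{\mathcal S}$, with strict inequality for some $x$. By density the vectors $\sigma_ix$ can be varied independently, and only $\sigma_0x$ is required to be positive. So for $i\ge1$, the real part of the rational function $R_i(y)=\varphi_i(D_y)$ is bounded above wherever $D_y$ is defined on $F_i^{\mathcal S}$.

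In lowest terms, the denominator of $R_i$ is a product of pairwise non-proportional linear forms with rational coefficients. Suppose it has a factor. On a transversal line through a generic zero of that factor, $R_i$ has the form $w/z+O(1)$, with $w\ne0$ and parameter $z\in F_i$. Its real part is then unbounded above. Hence $R_i$ is a polynomial. Being homogeneous of degree $0$, it is a constant $b_i$.

Taking limits gives $\varphi_i(\delta_\pi)=b_i$ for all $\pi$. The $\delta_\pi$ are rational, so $D$ is an affine combination of them with coefficients in $K$. Therefore $\varphi_i(\sigma_iD)=b_i$, and the terms with $i\ge1$ cancel from (4). What remains says that $\varphi_0$ is not constant on $\Pi_{\mathcal S}$ and is maximized at $D$. This is impossible at a relative interior point.

**Step 2: realization.** Repeating terms as necessary, write $D=\frac1r\sum_{k=0}^{r-1}D_{x^{(k)}}$. Choose $q$ such that $\theta=\lambda^q$ lies in $K$ and exceeds the ratio of any two of the weights. For $S\in\mathcal S$ put
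$$\beta_S(n)=\theta^{\,i}\,x_S^{(i\bmod r)},\qquad i=\lfloor n/q\rfloor.$$
These are profiles of period $qr$. By Lemmas 8 and 9, for a small rational $\varepsilon>0$ there are disjoint languages $E_S$ with profiles $\varepsilon\beta_S$. By (1), the languages $L_j=\bigcup_{S\ni j}E_S$ have distance matrix $D$. ∎

Call $D$ *hashable* if there is a random partition of $\{1,\dots,m\}$ that separates $i$ from $j$ with probability $D(i,j)$. Equivalently, $1-D$ has a locality sensitive hashing scheme [6].

**Corollary 20.** *In every cluster of positive entropy, the closure of the set of $m\times m$ distance matrices is the set of all hashable matrices.*

*Proof.* Each $\delta_\pi$ comes from a partition. If $\mathcal S$ consists of all nonempty sets, every partition arises, by listing its blocks first. The rational points of the relative interior are dense in $\Pi_{\mathcal S}$. ∎

The closure is needed. The matrix $|i-j|/3$ on four points is hashable. Realizing it would require $L_2=L_1\cup L_3$ and $L_3=L_2\cup L_4$, by Lemma 15, and hence $L_2=L_3$.

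## 6 The Other Distances

**Theorem 21.** *For each of $H_S$, $H$ and $J_C'$, the space of regular languages has an isometry that exchanges two languages of different entropy.*

*Proof.* **The distance $H_S$.** Complementation swaps the two summands of $H_S$, so it is an isometry. It exchanges $\emptyset$ and $\Sigma^*$.

**The distance $H$.** Let $\mathcal E$ be the set of positive entropies of regular languages over $\Sigma$. We first show that if $\xi\in\mathcal E$ and $i,j$ are positive integers with $i\xi/j<\log s$, then $i\xi/j\in\mathcal E$. Take an irreducible graph of spectral radius $2^\xi$. For large $N$, at most $s^{jN}$ walks of length $iN$ leave each vertex. Label those leaving each vertex with distinct words of length $jN$. The concatenations of labels along walks from a fixed vertex form a regular language of entropy $i\xi/j$.

Let $h(A)=\eta>0$. The entropy of a union is the larger of the two entropies. So the open unit ball about $A$ is $\{A\triangle E:h(E)<\eta\}$, and within it
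$$H(A\triangle E,A\triangle E')=h(E\triangle E')/\eta.$$
Since $H$ is an ultra-pseudo-metric [12], the ball is at distance $1$ from all other points. Its positive distances are the $\rho<1$ with $\rho\eta\in\mathcal E$. By the previous paragraph, this set is the same for $A=(a|b)^*$, where $\eta=1$, and for $A=(aa|ab)^*$, where $\eta=\frac12$.

For each point $B$ of either ball and each such $\rho$, there are arbitrarily many points at distance $\rho$ from $B$ and from one another. Indeed, use Fact 2 to split a language of entropy $\rho\eta$ into disjoint parts $E_k$ of that same entropy, and take the points $B\triangle E_k$.

The standard back-and-forth argument for ultrametric spaces now applies. Begin by matching the two centers. Given a finite partial isometry and a new point $x$, let $y$ be a nearest old point, at distance $\rho$. Send $x$ to a point at distance $\rho$ from the image of $y$ and at distance at least $\rho$ from every old image. This is possible because each old image excludes at most one of the equidistant points. On both sides, the distance to an old point $z$ is $\max(\rho,H(y,z))$. So the two balls are isometric. Exchange them and fix everything else.

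**The distance $J_C'$.** Let $X$ and $Y$ be the clusters of Example 18. Multiplying the increment at $n$ by $(3/2)^{\lfloor n/2\rfloor}$ defines an additive bijection $T:P_{\sqrt2}\to P_{\sqrt3}$. Lemma 10(2) lifts it to a bijection $\Phi:X^0\to Y^0$ taking $(aa|ab)^*$ to $(aa|ab|ba)^*$.

By Fact 1, on each residue class modulo a sufficiently divisible $q$, a language $L$ has a *local type*. This is either a pair $(\lambda_k,d_k)$ or "eventually empty". Let $L^X$ and $L^Y$ be the parts of $L$ on the classes of local type $(\sqrt2,0)$ and $(\sqrt3,0)$. Form $\Psi L$ by replacing these parts with representatives of $\Phi L^X$ and $\Phi^{-1}L^Y$. Since $T$ preserves the set of jumps, the representatives can be chosen inside the same residue classes. Thus $\Psi$ swaps the two local types and leaves the other classes unchanged.

Given $A$ and $B$, consider the limit of $|W_n(A\triangle B)|/|W_n(A\cup B)|$ along a class $k$ modulo a sufficiently divisible $q$.

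- If the local types of $A$ and $B$ differ, the limit is $1$ both before and after applying $\Psi$.
- If both are $(\sqrt2,0)$, the limit is $\dot\alpha_{A^X\triangle B^X}(k)/\dot\alpha_{A^X\cup B^X}(k)$. The map $T$ multiplies numerator and denominator by the same factor. The case $(\sqrt3,0)$ is symmetric.
- Otherwise neither language changes on the class.

So $\Psi$ preserves $J_C'$. On each class, $\Psi\Psi L$ either equals $L$ or differs from it by a set of smaller local type. Hence $J_C'(\Psi\Psi L,L)=0$, and $\Psi$ is an isometry. ∎

## 7 Conclusion and Future Work

Of the four distances in Table 1, only the Cesàro Jaccard distance determines entropy. Its clusters are classified up to isometry by entropy, and its infinite languages by their word counts, up to the changes in Corollary 13. This information is global: in positive entropy, the finite subspaces of a cluster record only the field $K_\lambda$.

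Our argument relies on exact equality in the triangle inequality, so it does not address stability. We do not know whether clusters of different positive entropies are always at positive Gromov–Hausdorff distance, or whether their completions can be isometric. It would also be interesting to classify the orbits of languages under the isometries of $H$, $H_S$ and $J_C'$, and so to learn what those distances do remember.
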